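# Approximability of the Joint Allocation of Excitations and Measurements in Separable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the fewest excited and measured nodes that make a linear dynamical network generically identifiable at a fixed frequency. The network has $n$ nodes and a known topology. Of its transfer functions, $m$ are unknown and the others are known and generic. Exciting the start and measuring the end of every unknown edge always works, and costs at most $\sqrt m$ times the optimum.

We show that, under the Exponential Time Hypothesis, no polynomial-time algorithm comes within a factor $m^\gamma$ of the optimum, for some constant $\gamma>0$. Unless P = NP, none comes within a polylogarithmic factor in $n$. Both bounds hold for separable networks in which a bipartite matching decides identifiability. We then give two randomized algorithms: an $O(n^{1/3})$-approximation in polynomial time, and an exact algorithm in time $2^{O(m\log m)}\mathrm{poly}(n)$. They address global identifiability on separable networks, and local identifiability on networks of any topology.

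## I. INTRODUCTION

An identification experiment on a network starts with a choice of nodes to excite and nodes to measure. Most of the theory asks whether a given choice is sufficient. This paper asks how well the choice can be made when both sets are free.

### A. Problem Statement

The signals $w(t)$ at the $n$ nodes, the excitations $r(t)$ and the measurements $y(t)$ obey
$$w(t)=G(q)w(t)+Br(t),\qquad y(t)=Cw(t). \tag{1}$$
The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The entry $G_{ij}$ vanishes unless $(j,i)$ is an edge of a given directed graph. We write $G=G^\bullet+G^\circ$, where $G^\bullet$ carries the known transfer functions and $G^\circ$ the unknown ones. The $m\ge1$ unknown edges form the set $\mathcal E^\circ$, and an edge $\alpha\in\mathcal E^\circ$ goes from its *tail* $\alpha^-$ to its *head* $\alpha^+$.

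We call $(\mathcal B,\mathcal C)$ an *allocation*, and $|\mathcal B|+|\mathcal C|$ its *cost*. Given the graph and $\mathcal E^\circ$, we seek an allocation of least cost for which $G^\circ$ can be generically recovered from $C(I-G)^{-1}B$.

### B. State of the Art

When all nodes are excited, or all are measured, identifiability is characterized by disjoint paths [4]. This has led to graph algorithms that allocate the other type of signal [5], [6]. When both sets are partial, necessary conditions and results for special topologies are available [7]–[9].

For arbitrary topologies, Legat and Hendrickx characterized generic *local* identifiability by a rank condition [2], [3]. Hansson showed that local identifiability does not imply global identifiability [11]. The two notions do agree on the *separable* networks introduced in [1], where identifiability is also characterized by signed counts of collections of paths.

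The search for such graph conditions is motivated in [1] by the allocation problem. Signal selection is also a subject of Legat's thesis [10], which we know only through [11]. If $\mathcal B$ is fixed, the rank in question is a submodular function of $\mathcal C$, so a greedy choice is within a factor $1+\ln m$ of the best one [12]. One might hope that a good graph condition would give a similar guarantee for the joint problem.

We show that this hope fails under standard complexity hypotheses, and we give algorithms for the joint problem.

- **Hardness (Theorem 4.3).** On separable networks, every polylogarithmic ratio in $n$ is NP-hard to achieve. Under the Exponential Time Hypothesis, a ratio $m^\gamma$ cannot be achieved even in time $2^{m^\gamma}\mathrm{poly}(n)$. The hard networks have an exact and efficiently checkable path condition.
- **Algorithms (Theorems 5.1 and 5.2).** For local identifiability on any topology, and hence for global identifiability on separable networks, we give a randomized $O(n^{1/3})$-approximation. We also give a randomized exact algorithm whose running time is exponential only in $m\log m$.
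- **Other topologies (Proposition 6.1).** Without separability, the local and global optima can differ by a factor of order $\sqrt n$, the largest possible.

We are not aware of earlier bounds of these kinds for the joint problem.

Several ideas come from elsewhere. Our reduction starts from Label Cover and uses the decoding familiar from Min-Rep [13]. Its gadget is related to the partition systems of [14] and to a construction for matrix multiplication in [15]. The exponent $1/3$ was obtained, up to logarithms, for Min-Rep [16] and for the minimum rainbow subgraph problem [17]. Those problems correspond to the case where the vectors (2) below are zero or unit vectors, whereas we must handle arbitrary linear dependencies. Our sampling lemma is a two-index variant of random sampling in matroids [18].

### C. Framework

**Assumptions.** As in [1], we work at a single frequency and do not exploit noise. Thus $G$ is a complex matrix of spectral radius less than one, and we put $T=T(G)=(I-G)^{-1}$.

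**Genericity.** "Almost all $G$" refers to Lebesgue measure on the values of all edges, known and unknown. The input of an algorithm is therefore only the graph with its set $\mathcal E^\circ$.

**Complexity.** An algorithm has *ratio* $\rho$ if it returns an identifying allocation that costs at most $\rho$ times the optimum. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [19]. Our lower bounds extend to randomized algorithms under the randomized versions of the hypotheses.

In summary:

- both $\mathcal B$ and $\mathcal C$ are free, and each signal costs one unit;
- all unknown edges must be identified;
- the target is generic global identifiability on separable networks, and generic local identifiability otherwise.

## II. IDENTIFIABILITY

**Definition 1.** An allocation is *globally valid* if, for almost all $G$, the only $\tilde G$ with the same graph and known entries that satisfies $CT(\tilde G)B=CT(G)B$ is $G$ itself. It is *locally valid* if, for almost all $G$, this holds among the $\tilde G$ in some neighborhood of $G$. The least costs of such allocations are $\mathrm{OPT}_{\rm glob}$ and $\mathrm{OPT}_{\rm loc}$.

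For nodes $b$ and $c$, the derivative of $T_{cb}$ with respect to the unknown entries is the vector $\kappa_{bc}\in\mathbb C^m$ given by
$$\kappa_{bc}(\alpha)=T_{c,\alpha^+}\,T_{\alpha^-,b},\qquad\alpha\in\mathcal E^\circ. \tag{2}$$
The vectors with $(b,c)\in\mathcal B\times\mathcal C$ are the rows of the matrix $K$ of [1].

**Theorem 2.1** ([2], [3]; see [1, Sec. II]). *An allocation is locally valid if and only if $K$ has generic rank $m$.*

The entries of $K$ are rational in $G$. It therefore suffices to find rank $m$ at one point where $I-G$ is invertible, whatever its spectral radius.

Call *direct* the allocation that excites all tails and measures all heads of unknown edges.

**Proposition 2.1.** *The direct allocation is globally valid, and*
$$2\sqrt m\le\mathrm{OPT}_{\rm loc}\le\mathrm{OPT}_{\rm glob}\le2\min(m,n). \tag{3}$$
*In particular, the direct allocation has ratio at most $\min(\sqrt m,\sqrt n)$.*

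**Proof:** Rank $m$ requires $|\mathcal B||\mathcal C|\ge m$, which gives the first inequality. Global validity implies local validity, which gives the second.

Take the direct allocation and let $\tilde G$ produce the same data as $G$. The matrix $\Delta=\tilde G-G$ is supported on $\mathcal C\times\mathcal B$, and $\tilde T-T=T\Delta\tilde T$. The blocks $T_{\mathcal{CC}}$ and $T_{\mathcal{BB}}$ are invertible for almost all $G$, since they are identity matrices at $G=0$. The $\mathcal C\times\mathcal B$ block of the identity then gives $\Delta_{\mathcal{CB}}\tilde T_{\mathcal{BB}}=0$. Its $\mathcal B\times\mathcal B$ block next gives $\tilde T_{\mathcal{BB}}=T_{\mathcal{BB}}$. Hence $\Delta=0$. ∎

## III. SEPARABLE NETWORKS

We state the notion of [1] as a property of the graph alone, since the allocation is now a variable.

**Definition 2.** A network is *separable* if its nodes split into two parts such that every unknown edge goes from the first part to the second, and every known edge stays within a part.

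With $T^\bullet=(I-G^\bullet)^{-1}$, a separable network satisfies $G^\circ T^\bullet G^\circ=0$. Hence $T=T^\bullet+T^\bullet G^\circ T^\bullet$, and the data are affine in $G^\circ$. Local and global validity thus coincide for every allocation, as shown in [1, Sec. III]. For separable networks we simply write *valid* and $\mathrm{OPT}$.

Our lower bounds use the following subclass.

**Definition 3.** A separable network is *layered* if its nodes fall into four disjoint layers, called sources, tails, heads and sinks, such that:

- the unknown edges form a perfect matching from the tails to the heads;
- each known edge goes from a source to a tail, or from a head to a sink.

A pair of nodes $(b,c)$ *sees* $\alpha$ if $b$ is $\alpha^-$ or an in-neighbor of $\alpha^-$, and $c$ is $\alpha^+$ or an out-neighbor of $\alpha^+$.

**Lemma 3.1.** *In a layered network, an allocation is valid if and only if one can assign to the unknown edges distinct pairs of $\mathcal B\times\mathcal C$ that see them.*

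**Proof:** The entry $\kappa_{bc}(\alpha)$ is zero unless $(b,c)$ sees $\alpha$. A nonzero $m\times m$ minor of $K$ has a nonzero term in its Leibniz expansion, and this term gives the assignment.

Conversely, given an assignment, consider the minor on the assigned rows. If $(b,c)$ sees $\alpha$, then $\kappa_{bc}(\alpha)$ is the product of the variables on the edges $(b,\alpha^-)$ and $(\alpha^+,c)$, with a factor omitted when $b=\alpha^-$ or $c=\alpha^+$. These variables occur in no other column. Distinct nonzero Leibniz terms therefore have distinct monomials, and they cannot cancel. ∎

In the language of [1], every repetition number of a layered network is $\pm1$. Validity can be checked by computing a bipartite matching.

## IV. HARDNESS OF THE ALLOCATION

### A. Label Cover

An instance $\mathcal L$ of Label Cover consists of a bipartite multigraph $(U,V,F)$ without isolated vertices, two alphabets $\Sigma$ and $\Lambda$, and a map $\pi_e:\Sigma\to\Lambda$ for each edge $e\in F$. The edge $e$ joins $u(e)\in U$ to $v(e)\in V$.

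A labeling gives labels in $\Sigma$ to $U$ and labels in $\Lambda$ to $V$. It satisfies $e$ if $\pi_e$ maps the label of $u(e)$ to that of $v(e)$. The value $\mathrm{val}(\mathcal L)$ is the largest fraction of edges that a labeling satisfies. We put $M=|F|$ and $\lambda=|\Lambda|$.

**Theorem 4.1** (known). *In each case below, a 3SAT formula with $N$ clauses can be reduced to a Label Cover instance whose value is $1$ if the formula is satisfiable, and at most $s$ otherwise.*

*(a) [20] For any constant $c$, with $s=(\log N)^{-c}$, in polynomial time.*

*(b) [21], [22] For any integer $j\ge1$, with $s=2^{-c_0j}$, in time $N^{O(j)}$. Here $c_0>0$ is an absolute constant.*

*(c) [23] For any sufficiently small constant $c>0$, with $s=N^{-c}$ and*
$$M\le N^{1+o(1)}\mathrm{poly}(1/s),\qquad\lambda\le\mathrm{poly}(1/s),\qquad\log|\Sigma|\le\mathrm{poly}(1/s),$$
*in time polynomial in $N$ and $|\Sigma|$. The polynomials do not depend on $c$.*

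To use (c), we need a reduction in which $m$ does not depend on $|\Sigma|$.

### B. A Gadget

Fix $\mathcal L$ and an integer $g\ge1$, which will be the gap. Let $\ell$ be the least multiple of $4$ such that
$$2^{\ell/4}\ge8gM\lambda^2, \tag{4}$$
and put $Q=2^\ell$. Then $Q\le(16gM\lambda^2)^4$.

Choose words $\omega^\tau\in\{0,1\}^\ell$, for $\tau\in\Lambda$, at pairwise Hamming distance at least $\ell/4$. A greedy choice succeeds. Indeed, by Hoeffding's inequality each word excludes at most a fraction $e^{-\ell/8}$ of all words, and $e^{\ell/8}\ge\lambda$ by (4).

Let $Z$ be the set of binary arrays $z=(z_{i,0},z_{i,1})_{i=1}^{\ell}$, so that $|Z|=Q^2$. Each label $\tau$ splits an array into two halves:
$$\varphi_\tau(z)=\big(z_{i,\omega^\tau_i}\big)_{i=1}^\ell,\qquad\psi_\tau(z)=\big(z_{i,1-\omega^\tau_i}\big)_{i=1}^\ell .$$

**Lemma 4.1.**

*(i) For each $\tau$, the map $z\mapsto(\varphi_\tau(z),\psi_\tau(z))$ is injective.*

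*(ii) For $\sigma\ne\tau$ and any $x$, the set $\{\psi_\tau(z):\varphi_\sigma(z)=x\}$ has at most $2^{-\ell/4}Q$ elements.*

**Proof:** The two halves together contain every entry of $z$, which proves (i). If $\omega_i^\sigma\ne\omega_i^\tau$, then $\psi_\tau(z)_i=\varphi_\sigma(z)_i$. So $x$ fixes at least $\ell/4$ coordinates of $\psi_\tau(z)$, which proves (ii). ∎

The arrays will index unknown edges, and their halves will index sources and sinks. With equal labels, $Q$ excitations and $Q$ measurements give $Q^2$ independent equations. With different labels, almost all of these equations are empty.

### C. The Reduction

Say that $a\in\Sigma$ and $\tau\in\Lambda$ are *compatible at* $(u,v)\in U\times V$ if $\pi_e(a)=\tau$ for every edge $e$ joining $u$ and $v$. If there is no such edge, all labels are compatible.

We build a layered network with

- an unknown edge $\alpha=(e,f,z)$ for all $e,f\in F$ and $z\in Z$;
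- a source $(e,a,x)$ for all $e\in F$, $a\in\Sigma$ and $x\in\{0,1\}^\ell$;
- a sink $(f,\tau,y)$ for all $f\in F$, $\tau\in\Lambda$ and $y\in\{0,1\}^\ell$.

We call $a$ the label of the source and $\tau$ the label of the sink. For $\alpha=(e,f,z)$, the known edges are

- $(e,a,x)\to\alpha^-$, whenever $x=\varphi_\sigma(z)$ for some $\sigma$ compatible with $a$ at $(u(e),v(f))$;
- $\alpha^+\to(f,\tau,y)$, whenever $y=\psi_\tau(z)$.

The construction takes time polynomial in $g$ and the size of $\mathcal L$, and
$$m=M^2Q^2\le M^2(16gM\lambda^2)^8. \tag{5}$$

**Theorem 4.2.** *For this network:*

*(i) If $\mathrm{val}(\mathcal L)=1$, there is a valid allocation with $|\mathcal B|=|\mathcal C|=\sqrt m$. Hence $\mathrm{OPT}=2\sqrt m$.*

*(ii) If $\mathrm{val}(\mathcal L)<1/(2g^2)$, then $\mathrm{OPT}>2g\sqrt m$.*

**Proof:** (i) Take labels $a_u$ and $\tau_v$ that satisfy all edges. Excite the $MQ$ sources $(e,a_{u(e)},x)$ and measure the $MQ$ sinks $(f,\tau_{v(f)},y)$. Writing $\tau=\tau_{v(f)}$, assign to $(e,f,z)$ the pair
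$$\big((e,a_{u(e)},\varphi_\tau(z)),\ (f,\tau,\psi_\tau(z))\big).$$
This pair sees $(e,f,z)$, because $a_{u(e)}$ and $\tau$ are compatible at $(u(e),v(f))$. The assigned pairs are distinct by Lemma 4.1(i), so Lemma 3.1 applies.

(ii) Suppose that a valid allocation costs at most $2gMQ$. It may use nodes of any layer. Fix an assignment given by Lemma 3.1. Let $\mathcal B_e$ be the set of excited sources with first index $e$, and $\mathcal C_f$ the set of measured sinks with first index $f$.

*Claim: for all $e,f\in F$, at least $Q^2/2$ pairs of $\mathcal B_e\times\mathcal C_f$ have labels compatible at $(u(e),v(f))$.*

Consider the $Q^2$ distinct pairs assigned to the edges $(e,f,z)$, $z\in Z$. A pair that contains a tail or a head can see only the unknown edge at that node. So at most $2gMQ$ of these pairs contain a tail or a head, and $2gMQ\le Q^2/4$ by (4). All the other pairs lie in $\mathcal B_e\times\mathcal C_f$.

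Suppose that $((e,a,x),(f,\tau,y))$ sees $(e,f,z)$ although $a$ and $\tau$ are incompatible. Then $y=\psi_\tau(z)$, and $x=\varphi_\sigma(z)$ for some $\sigma\ne\tau$. By Lemma 4.1(ii) and (4), a given source belongs to at most
$$\lambda^2\,2^{-\ell/4}Q\le\frac{Q}{8gM}$$
such pairs. Since $|\mathcal B_e|\le2gMQ$, there are at most $Q^2/4$ of them in total. This proves the claim. In particular, all the sets $\mathcal B_e$ and $\mathcal C_f$ are nonempty.

We now decode a labeling. For each $u\in U$, let $e_u$ minimize $|\mathcal B_e|$ among the edges at $u$, and give $u$ the label of a uniformly random element of $\mathcal B_{e_u}$. For each $v\in V$, let $f_v$ minimize $|\mathcal C_f|$ among the edges at $v$, and label $v$ independently from $\mathcal C_{f_v}$ in the same way.

Let $e$ join $u$ and $v$. By the claim for $(e_u,f_v)$, the edge $e$ is satisfied with probability at least
$$\frac{Q^2}{2|\mathcal B_{e_u}||\mathcal C_{f_v}|}\ge\frac{Q^2}{2|\mathcal B_e||\mathcal C_e|}\ge\frac{2Q^2}{(|\mathcal B_e|+|\mathcal C_e|)^2}.$$
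The average of $|\mathcal B_e|+|\mathcal C_e|$ over $e\in F$ is at most $2gQ$. By convexity, the expected fraction of satisfied edges is at least $1/(2g^2)$. This contradicts the assumption on $\mathrm{val}(\mathcal L)$. ∎

**Theorem 4.3.** *The following hold for the allocation problem on layered separable networks.*

*(i) Unless P = NP, no polynomial-time algorithm has ratio $(\log n)^c$, for any constant $c$.*

*(ii) Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$, for any constant $\varepsilon\in(0,1)$.*

*(iii) There is a constant $\gamma>0$ such that, under ETH, no algorithm running in time $2^{m^\gamma}\mathrm{poly}(n)$ has ratio $m^\gamma$.*

*Each statement remains true if the ratio is required only on networks with $\mathrm{OPT}=2\sqrt m$.*

**Proof:** Apply Theorem 4.1, and then the construction with $g=\lfloor s^{-1/2}/2\rfloor$. For large $N$ we have $g\ge1$ and $s<1/(2g^2)$. By Theorem 4.2, a valid allocation of cost at most $2g\sqrt m$ exists if and only if the formula is satisfiable, and in that case $\mathrm{OPT}=2\sqrt m$. Lemma 3.1 lets us check any proposed allocation. So an algorithm of ratio at most $g$ decides the formula.

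For (i), use (a) with $s=(\log N)^{-2c-2}$. Then $n\le N^{O(1)}$, and $(\log n)^c\le g$ for large $N$.

For (ii), use (b) with $j=\lceil(\log N)^{1/\varepsilon}\rceil$. The reduction takes quasi-polynomial time, and $\log n=O(j^{1+\varepsilon})$. Hence $(\log n)^{1-\varepsilon}=O(j^{1-\varepsilon^2})$, whereas $\log g=\Omega(j)$.

For (iii), use (c) with $c\le1$ so small that $\log|\Sigma|=O(\sqrt N)$. The network is built in time $2^{O(\sqrt N)}$. By (5), $m\le N^{c'}$ for a constant $c'$. With $\gamma=c/(4c')$, we get $m^\gamma\le N^{c/4}\le\min(g,\sqrt N)$ for large $N$. The algorithm would thus decide 3SAT in time $2^{O(\sqrt N)}$. ∎

Together with Proposition 2.1, part (iii) shows that under ETH the best polynomial-time ratio, as a function of $m$, is polynomial in $m$. In the networks used for (iii), $n$ is not bounded by a polynomial in $m$. That part therefore does not give a lower bound of the form $n^\gamma$.

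## V. ALLOCATION ALGORITHMS

In this section the topology is arbitrary.

Both algorithms first draw the value of each edge uniformly from $\{1,\dots,30mn\}$. They then compute the vectors (2) in exact arithmetic, or return the direct allocation if $I-G$ is singular. By Theorem 2.1, any allocation whose vectors span $\mathbb C^m$ at this point is locally valid.

Fix an optimal allocation and a nonzero $m\times m$ minor of its matrix $K$. Multiplied by $\det(I-G)^{2m+1}$, this minor becomes a nonzero polynomial of degree at most $3mn$ that is divisible by $\det(I-G)$. By the Schwartz–Zippel lemma [24], with probability at least $9/10$ the matrix $I-G$ is invertible and the minor is nonzero. We then call the point *good*.

### A. An Approximation Algorithm

A *signal* is the excitation or the measurement of one node, so there are $2n$ signals. If $v$ excites $b$ and $w$ measures $c$, put $\kappa_{vw}=\kappa_{wv}=\kappa_{bc}$. If $v$ and $w$ have the same type, put $\kappa_{vw}=0$. For a set $S$ of signals, let
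$$L(S)=\operatorname{span}\{\kappa_{vw}:v,w\in S\}.$$
We call $m-\dim L(S)$ the *deficiency* of $S$.

The function $\dim L$ is not submodular, because two signals can be useful together and useless apart. The next lemma shows that after a random sample has been taken, few pairs still interact in this way.

Given a subspace $L_0$, a nonempty set $A$ of signals and a sample $X$ from $A$, define for $v\in A$
$$L_X=L_0+L(X),\qquad R_v=\operatorname{span}\{\kappa_{vx}:x\in X\},$$
$$\beta(v)=\dim(L_X+R_v)-\dim L_X.$$
Call a pair $(v,w)\in A^2$ *exceptional* if $\kappa_{vw}\notin L_X+R_v+R_w$. Let $\delta(v)$ be the number of $w\in A$ for which $(v,w)$ is exceptional.

**Lemma 5.1.** *Let $L_0$ have codimension $d\ge1$, and let $X$ consist of $s$ independent uniform draws from $A$. With probability at least $1/2$,*
$$\sum_{v\in A}\beta(v)\le\frac{8d|A|}{s}\qquad\text{and}\qquad\sum_{v\in A}\delta(v)\le\frac{8d|A|^2}{s^2}. \tag{6}$$

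**Proof:** Take independent uniform draws $x_1,\dots,x_j$, of which the first $s$ form $X$. Choose index pairs $\{i,i'\}$ whose vectors $\kappa_{x_ix_{i'}}$ form a basis of $(L_0+L(\{x_1,\dots,x_j\}))/L_0$. These pairs form a graph $\Gamma$ on $\{1,\dots,j\}$ with at most $d$ edges.

Let $j=s+1$. Removing the draw $i$ lowers the dimension by at most the degree of $i$ in $\Gamma$. These losses therefore sum to at most $2d$. The draws are exchangeable, and the loss for $i=s+1$ is $\beta(x_{s+1})$. Hence
$$\mathbb E\,\beta(x_{s+1})\le2d/s.$$

Let $j=s+2$. Call an index pair essential if its vector lies outside the span of $L_0$ and the vectors of all other index pairs. Every essential pair is an edge of $\Gamma$. By exchangeability, $\{s+1,s+2\}$ is essential with probability at most
$$d\Big/\binom{s+2}{2}\le2d/s^2.$$
This pair is essential exactly when $(x_{s+1},x_{s+2})$ is exceptional.

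By Markov's inequality, each bound in (6) fails with probability at most $1/4$. ∎

We use the lemma to shrink a set of active signals round by round.

**Phase.** The input is an integer $k\ge1$ and a set $S$ of deficiency $d\ge1$. Put $L_0=L(S)$ and $S'=S$, and let $A_0$ be the set of all signals. For $t=0,1,\dots$, while $A_t\neq\emptyset$:

1. Put $\theta_t=d/(8k2^t)$ and $s_t=\big\lceil16\sqrt{2nk/2^t}\,\big\rceil$.
2. Draw a sample $X_t$ of size $s_t$ from $A_t$, repeating until (6) holds.
3. Add to $S'$ the sample $X_t$ and the set $H_t=\{v\in A_t:\beta(v)>\theta_t\}$.
4. Put $A_{t+1}=\{v\in A_t:\delta(v)>\theta_t\}$.

The output is $S'$.

**Lemma 5.2.** *A phase takes expected polynomial time and adds at most $103\sqrt{nk}$ signals. If some set of at most $k$ signals has deficiency zero, then $S'$ has deficiency at most $d/2$.*

**Proof:** We show by induction that $|A_t|\le2n/4^t$. If this holds at round $t$, then
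$$\frac{8d|A_t|}{\theta_t}=64k\,2^t|A_t|\le\frac{s_t^2}{4}.$$
By (6), it follows that $|A_{t+1}|\le|A_t|/4$ and $|H_t|\le s_t/4$.

In particular, every executed round has $4^t\le2n$, so that $s_t\le17\sqrt{2nk/2^t}$. The number of added signals is at most
$$\frac54\cdot17\sqrt{2nk}\,\sum_{t\ge0}2^{-t/2}<103\sqrt{nk}.$$
Each round needs at most two samples on average, and polynomially many rank computations per sample.

Now let $|S^*|\le k$ and $L(S^*)=\mathbb C^m$. Build a subspace $W$ by adding to $L(S')$, for every round $t$:

- the space $R_v$ of that round, for each $v\in S^*\cap A_t$;
- the vectors $\kappa_{vw}$ of the exceptional pairs of that round, for each $v\in S^*\cap(A_t\setminus A_{t+1})$.

Note that $L_{X_t}\subseteq L(S')$. If $v\in H_t$, then $R_v\subseteq L(S')$ as well. If $v\notin H_t$, then $R_v$ adds at most $\beta(v)\le\theta_t$ dimensions. Each $v$ in the second item adds at most $\delta(v)\le\theta_t$ dimensions. Therefore
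$$\dim W\le\dim L(S')+2k\sum_t\theta_t\le\dim L(S')+d/2.$$

It remains to show that $W=\mathbb C^m$. Take $v,w\in S^*$, and let $t$ be the last round in which both are in $A_t$. One of them, say $v$, is not in $A_{t+1}$. If $(v,w)$ is exceptional in round $t$, then $\kappa_{vw}\in W$ by the second item. Otherwise $\kappa_{vw}\in L_{X_t}+R_v+R_w\subseteq W$ by the first. Hence $W\supseteq L(S^*)=\mathbb C^m$. ∎

**Theorem 5.1.** *There is a randomized algorithm that runs in expected polynomial time and returns a locally valid allocation for a network of any topology. With probability at least $9/10$, its cost is both*
$$O\big(\sqrt{n\,\mathrm{OPT}_{\rm loc}}\,\log(2m)\big)\qquad\text{and}\qquad O(n^{1/3})\cdot\mathrm{OPT}_{\rm loc}.$$
*For a separable network, the allocation is globally valid and $\mathrm{OPT}_{\rm loc}=\mathrm{OPT}_{\rm glob}$.*

**Proof:** Do the following for each $k\in\{1,\dots,2n\}$. Starting from $S=\emptyset$, run phases until the deficiency is at most $\sqrt{nk}$. Abandon this $k$ if a phase fails to halve the deficiency. Then, while the deficiency is positive, add two signals $v,w$ with $\kappa_{vw}\notin L(S)$. Such signals exist because $T$ is invertible, so that the vectors (2) together span $\mathbb C^m$. Return the cheapest of the resulting allocations and the direct allocation.

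Suppose that the point is good, and let $k=\mathrm{OPT}_{\rm loc}$. By Lemma 5.2, this run is not abandoned. Its cost is
$$O\Big(\sqrt{nk}\,\Big(1+\log^+\frac{m}{\sqrt{nk}}\Big)\Big), \tag{7}$$
where $\log^+=\max(\log,0)$. This gives the first bound.

For the second, recall from (3) that $m\le k^2/4$. If $k\le n^{1/3}$, the direct allocation costs at most $k^2/2\le n^{1/3}k$. Otherwise write $k=xn^{1/3}$ with $x>1$. Then $\sqrt{nk}=x^{-1/2}n^{1/3}k$ and $m/\sqrt{nk}\le x^{3/2}$. The function $x^{-1/2}(1+\log x)$ is bounded for $x>1$, so (7) is $O(n^{1/3}k)$. ∎

### B. An Exact Algorithm

Enumerating allocations takes time $n^{O(m)}$. The Leibniz expansion used in [1] allows us to remove $m$ from the exponent of $n$.

A *template* is a sequence $(i_r,j_r)_{r=1}^m$ of pairs in $\{1,\dots,m\}^2$. Let $\mathcal I$ and $\mathcal J$ be its sets of first and second entries. For maps $b$ and $c$ from $\mathcal I$ and $\mathcal J$ to the nodes, put
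$$D(b,c)=\det\big[\kappa_{b(i_r)\,c(j_r)}(\alpha)\big]_{r,\alpha}.$$
If $D(b,c)\ne0$, then $(b(\mathcal I),c(\mathcal J))$ is locally valid and costs at most $|\mathcal I|+|\mathcal J|$. At a good point, $m$ independent rows of the optimal matrix $K$ provide such a template and maps with $|\mathcal I|+|\mathcal J|=\mathrm{OPT}_{\rm loc}$.

We collect all the choices of nodes in one polynomial:
$$\Phi(\xi,\eta)=\sum_{b,c}D(b,c)\prod_{i\in\mathcal I}\xi_{i,b(i)}\prod_{j\in\mathcal J}\eta_{j,c(j)}.$$
Distinct choices give distinct monomials. So $\Phi\ne0$ if and only if some $D(b,c)\neq0$.

Expand each determinant over the bijections $\sigma:\{1,\dots,m\}\to\mathcal E^\circ$, and use (2). For a fixed $\sigma$, the sum over $b$ and $c$ factorizes:
$$\Phi=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{i\in\mathcal I}\Big(\sum_{p=1}^n\xi_{i,p}\prod_{r:\,i_r=i}T_{\sigma(r)^-,p}\Big)\prod_{j\in\mathcal J}\Big(\sum_{p=1}^n\eta_{j,p}\prod_{r:\,j_r=j}T_{p,\sigma(r)^+}\Big). \tag{8}$$

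**Theorem 5.2.** *There is a randomized algorithm that runs in time $2^{O(m\log m)}\mathrm{poly}(n)$ and returns a locally valid allocation for a network of any topology. With probability at least $4/5$, its cost is $\mathrm{OPT}_{\rm loc}$. For a separable network, the same holds for global validity.*

**Proof:** For each of the $m^{2m}$ templates, draw the entries of $\xi$ and $\eta$ uniformly from $\{1,\dots,20m\}$. Evaluate $\Phi$ by (8), in time $m!\,\mathrm{poly}(n)$. Among the templates with a nonzero value, keep one that minimizes $|\mathcal I|+|\mathcal J|$. If there is none, return the direct allocation.

The polynomial $\Phi$ is linear in each vector $\xi_{i,\cdot}$ and in each vector $\eta_{j,\cdot}$. We can therefore replace these vectors one at a time by unit vectors while keeping the value nonzero. This takes at most $2mn$ evaluations and yields maps with $D(b,c)\ne0$. Return their allocation.

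Since $\deg\Phi\le2m$, at a good point a fixed optimal template has a nonzero value with probability at least $9/10$ [24]. The output is thus optimal with probability at least $4/5$. ∎

By Theorem 4.3(iii), under ETH the factor $2^{O(m\log m)}$ cannot be lowered to $2^{m^\gamma}$, even if a ratio $m^\gamma$ is accepted.

## VI. GLOBAL IDENTIFIABILITY WITHOUT SEPARABILITY

On nonseparable networks, our algorithms guarantee only local validity. The next result explains this restriction.

**Proposition 6.1.**

*(i) There are arbitrarily large networks with $\mathrm{OPT}_{\rm glob}/\mathrm{OPT}_{\rm loc}=\Omega(\sqrt n)$. By (3), this order is the largest possible.*

*(ii) Suppose that, for some $\varepsilon>0$, a polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$ for global validity on all networks. Then the global validity of a given allocation can be decided in polynomial time.*

**Proof:** Take a network with $\nu$ nodes and an allocation $(\mathcal B_0,\mathcal C_0)$. Arrange $h^2$ copies of it in an array indexed by $(i,j)$. For each $i$ and each $b\in\mathcal B_0$, add a source with known edges to the node $b$ of all copies in row $i$. For each $j$ and each $c\in\mathcal C_0$, add a sink with known edges from the node $c$ of all copies in column $j$. The new network has $n\le3\nu h^2$ nodes.

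The transfer function from the source $(i,b)$ to the sink $(j,c)$ is the entry $T_{cb}$ of copy $(i,j)$, multiplied by two known gains. Hence, if $(\mathcal B_0,\mathcal C_0)$ is locally or globally valid, the new sources and sinks form an allocation that is valid in the same sense. It costs at most $2\nu h$.

An allocation of cost less than $h^2$ places no signal in some copy. That copy affects the data only through its transfer matrix from $\mathcal B_0$ to $\mathcal C_0$. If $(\mathcal B_0,\mathcal C_0)$ is not globally valid, that copy is ambiguous on a set of positive measure. In this case $\mathrm{OPT}_{\rm glob}\ge h^2$.

For (i), start from a six-node network of [11], whose allocation is locally but not globally valid, also under the bound on the spectral radius. For (ii), choose $h$ polynomial in $\nu$ such that $2\nu h\,(3\nu h^2)^{1/2-\varepsilon}<h^2$. The algorithm then returns a cost below $h^2$ exactly when $(\mathcal B_0,\mathcal C_0)$ is globally valid. ∎

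We know of no polynomial-time test for global validity on arbitrary topologies.

## VII. CONCLUSION

Choosing excitations and measurements together is much harder than choosing one set given the other. Under ETH, the logarithmic guarantee of the one-sided problem gives way to a polynomial loss in the number of unknown edges. This happens already for separable networks in which paths never cancel and the counting bound $|\mathcal B||\mathcal C|\ge m$ can be met with equality. A graph characterization of identifiability would therefore not, by itself, solve the allocation problem.

The rank test nevertheless supports a randomized $O(n^{1/3})$-approximation, and an exact algorithm when few edges are unknown. These concern local identifiability in general, and global identifiability on separable networks.

The exponents remain open. In terms of $m$, the best exponent lies between a small constant $\gamma$, which we have not computed, and $1/2$. In terms of $n$, a gap remains between the conditional lower bound $2^{(\log n)^{1-\varepsilon}}$ and the upper bound $O(n^{1/3})$.
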